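# Transfer of Long Trajectories in Policy Search via Signed Multiple Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many trajectories from source tasks are needed to evaluate a policy in a target task. Importance sampling needs exponentially many in the horizon $T$, and the known remedies rely on few states, a realizable function class, or fast mixing. We assume instead that the stationary importance weights are bounded and that episodes have a warm start, and we show that the cost of transfer is set by the *irreversibility* of the tasks. If $\Sigma\in[0,T]$ measures the violation of detailed balance over an episode, the logarithm of the minimax sample size for accuracy $\epsilon$ is of order $\Lambda\log(T/\Lambda)$, where $\Lambda=\Sigma+\log(1/\epsilon)$. For reversible tasks, the sample size is therefore polynomial in $T$ at every fixed accuracy, on any state space and however slowly the tasks mix. We find the sharp asymptotics of its exponent, in which the contributions of different sources add up. These rates are attained by a multiple importance sampling estimator with signed weights, whereas non-negative weights remain exponentially costly.

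## 1. Introduction

An agent that has operated under several policies, or in several versions of an environment, should be able to use that experience on a new task. In policy search, experience consists of whole trajectories. Tirinzoni et al. (2019) showed how to transfer them with multiple importance sampling (MIS; Veach & Guibas, 1995), using weights that account for both the policy and the transition model.

The obstacle is the length of the trajectories. The sample size of importance sampling is typically exponential in the Kullback-Leibler divergence between target and proposal (Chatterjee & Diaconis, 2018), and this divergence grows linearly with the horizon. Pooling a fixed number of sources does not change this. Tirinzoni et al. conclude by asking whether much more could be transferred through the weights between *stationary* distributions, which can stay bounded while those of trajectories explode.

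Existing methods exploit such weights by learning them, which takes a small state space or a suitable function class (Liu et al., 2018; Xie et al., 2019; Uehara et al., 2020). Bounded marginal weights alone do not prevent exponential lower bounds (Jia et al., 2024). This leaves open which property of the tasks is responsible for the exponential cost.

In this paper, we show that it is irreversibility. We join source and target by a path of tasks and extend the path to complex parameters. The expected return of these complex tasks grows exponentially only in the irreversibility $\Sigma$. This allows us to extrapolate from the sources to the target with explicit signed weights, without learning the stationary weights. Matching lower bounds then give the minimax sample size $n^*$:

$$\log n^*\asymp\Lambda\log\frac T\Lambda,\qquad \Lambda=\Sigma+\log\frac1\epsilon .$$

For reversible tasks, with sources at positions $z_1,\dots,z_m$ on the path and the target at $0$, we obtain, as $T\to\infty$ and then $\epsilon\to0$,

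$$n^*=T^{(1+o(1))\log(1/\epsilon)/G},\qquad G=\sum_{j=1}^m\log\coth(L|z_j|).$$

Here $L$ bounds the stationary log-weights. Every source contributes to $G$, even if its trajectories look nothing like those of the target.

## 2. Preliminaries

**Policy Search** We call *task* a Markov decision process on standard Borel spaces together with a stationary policy. It is described by the kernel $Q(\mathrm da,\mathrm ds'|s)=\pi(\mathrm da|s)\mathcal P(\mathrm ds'|s,a)$. An episode starts from $s_0\sim\mu_{\rm in}$ and consists of transitions $x_t=(s_t,a_t,s_{t+1})$ for $0\le t<T$. The reward $r_t$ may be random, with a law depending on $(t,x_t)$. We require $|r_t|\le\bar r_t$ for constants with $\sum_t\bar r_t\le1$, which covers average, normalized discounted, and terminal rewards. The expected return is $J=\mathbb E[\sum_t r_t]$.

**Transfer of Samples** Let $Q_0$ be the target and $Q_1$ a source. Given a stationary distribution $\mu_i$ of $Q_i$, let $\nu_i=\mu_i\otimes Q_i$ be the stationary law of one transition. We write $d_2(P\|P')=\int(\mathrm dP/\mathrm dP')^2\mathrm dP'$ and fix $L>0$ and $C\ge2$.

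**Assumption 1** (Task differences). *The tasks share their spaces, reward laws, and initial distribution. They have stationary distributions such that $\nu_0$ and $\nu_1$ are equivalent, $\log(\mathrm d\nu_1/\mathrm d\nu_0)$ takes values in an interval of length $2L$, and $d_2(\mu_{\rm in}\|\mu_0)\le C$.*

With $\rho=\mathrm dQ_1/\mathrm dQ_0$, the two tasks are joined by the path

$$\frac{\mathrm dQ_z}{\mathrm dQ_0}(x)=\frac{\rho(x)^z}{\int\rho^z\,\mathrm dQ_0(\cdot|s)}. \tag{1}$$

Let $J(z)$ be the expected return of $Q_z$. The agent receives $n$ independent episodes from each of $m$ sources $Q_{z_1},\dots,Q_{z_m}$, where the $z_j$ are distinct non-zero reals and $z_1=1$. It must estimate $J(0)$. For $m=1$, lying on the path is no restriction. For $m>1$, it means that the tasks differ in one natural parameter, such as the inverse temperature of a softmax policy.

The agent can evaluate (1) at the transitions it observes. This is possible when the models are known at the visited states. It is also possible with completely unknown dynamics when only the policies differ. The reward laws and the stationary weights are not given.

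**Irreversibility** Fix a measurable involution of the form $x=(s,a,s')\mapsto x^\dagger=(s',a^\dagger,s)$. For instance, $a^\dagger$ may be the action that undoes $a$, or $a$ itself. Let $\nu_i^\dagger$ be the image of $\nu_i$, and write

$$S_i=\tfrac12(\nu_i+\nu_i^\dagger),\qquad \nu_i=(1+\alpha_i)S_i .$$

Then $|\alpha_i|\le1$, $\alpha_i(x^\dagger)=-\alpha_i(x)$, and both state marginals of $S_i$ equal $\mu_i$.

**Assumption 2** (Irreversibility). *For $i=0,1$, we have $\mathbb E_{S_i}[\alpha_i^2\,|\,s]\le\sigma$ almost everywhere, where $\sigma\in[0,1]$. We set $\Sigma=\sigma T$.*

Every pair of tasks satisfies this with $\sigma=1$, and $\sigma=0$ is detailed balance. The left-hand side is at most half of the local entropy production $\mathbb E_{S_i}[2\alpha_i\operatorname{artanh}\alpha_i\,|\,s]$, whose mean is $D_{\rm KL}(\nu_i\|\nu_i^\dagger)$.

As an example, take a finite deterministic environment in which every move can be undone, such as a maze or a local-search problem. A policy that picks the neighbor $s'$ with probability proportional to $e^{V(s')}$ has $\nu(s,s')\propto e^{V(s)+V(s')}$ on the edges. It is reversible for every score $V$. Two such policies satisfy the weight bound with $L=\max(V_1-V_0)-\min(V_1-V_0)$, whatever the size and bottlenecks of the environment.

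Let $n^*(T,\sigma,\epsilon)$ be the least $n\ge1$ for which some estimator has root mean square error at most $\epsilon$ on all instances satisfying Assumptions 1 and 2. The letter $A$ denotes positive constants that may change from line to line. They depend only on $L,C,z_1,\dots,z_m$ and on the quantities fixed before $A$ in each statement.

## 3. Transfer via Signed Importance Sampling

We first show that the expected return extends to complex tasks, and then turn this extension into an estimator. All proofs are in Appendix A.

### 3.1. Complex Tasks

Formula (1) defines a complex kernel for every $z$ in the strip

$$\Omega=\{z\in\mathbb C:\ |\operatorname{Im}z|<\pi/(4L)\}.$$

Hence it also defines $J(z)$ and the transition operator $P_zf(s)=\int f(s')\,Q_z(\mathrm da,\mathrm ds'|s)$. For non-real $z$, the total variation of the trajectory measure is typically exponential in $T$. The next result shows that cancellations remove this growth, except for a part due to irreversibility.

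**Theorem 3.1** (Growth of complex tasks). *For every compact $\mathcal K\subset\Omega$ there exists $A$ such that, for all $z\in\mathcal K$ and $t\ge0$,*

$$\|P_z^t\|_{L^2(\mu_0)\to L^2(\mu_0)}\le Ae^{A\sigma t}.$$

*Moreover, $J$ is holomorphic on $\Omega$ and $|J(z)|\le Ae^{A\Sigma}$ on $\mathcal K$.*

No spectral gap, irreducibility, or aperiodicity is needed.

### 3.2. Signed Multiple Importance Sampling Estimators

The map $\zeta=\tanh(Lz)$ sends $\Omega$ conformally onto the unit disc. Denote its inverse by $z(\zeta)$, and let

$$\zeta_j=\tanh(Lz_j),\qquad B(\zeta)=\prod_{j=1}^m\frac{\zeta-\zeta_j}{1-\zeta_j\zeta},\qquad G=-\log|B(0)|=\sum_{j=1}^m\log\coth(L|z_j|).$$

The usual per-decision weight from source $j$ to task $z$ is

$$W_{j,t}(z)=\prod_{u=0}^t\frac{\mathrm dQ_z}{\mathrm dQ_{z_j}}(x_u).$$

Importance sampling evaluates it at the target, where its variance is exponentially large. We use only its behavior near the source. Given an order $k\ge1$, define

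$$w_{j,t}=-\operatorname*{Res}_{\zeta=\zeta_j}\left[\frac1\zeta\left(\frac{B(0)}{B(\zeta)}\right)^kW_{j,t}(z(\zeta))\right]. \tag{2}$$

This is a real linear combination of the first $k$ Taylor coefficients of $W_{j,t}$ at $z_j$.

---

**Algorithm 1** Transfer via Signed Importance Sampling

**Require:** $n$ episodes from each source, order $k$

1. For each episode from source $j$, expand its per-step ratios around $\zeta_j$ up to degree $k-1$.
2. Multiply the truncated series along the episode and compute the weights (2).
3. **return** $\widehat J=\sum_{j=1}^m\frac1n\sum_{i=1}^n\sum_{t=0}^{T-1}w^{(i)}_{j,t}\,r^{(i)}_{j,t}$, where $i$ indexes the episodes.

---

Given the expansions, this takes $O(Tk^2)$ operations per episode. Let $v=\max_j\operatorname{ess\,sup}_s\mathbb V\mathrm{ar}_{Q_{z_j}}[\log\rho\,|\,s]$, which is at most $L^2$.

**Theorem 3.2** (Bias and variance). *For every $G'\in(0,G)$ there exists $A$ such that, for all $k\ge1$,*

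$$|\mathbb E[\widehat J]-J(0)|\le A\,e^{A\Sigma-G'k},\qquad \mathbb V\mathrm{ar}[\widehat J]\le\frac{A^k}{n}\Big(1+\frac{vT}k\Big)^{k-1}.$$

The quantity $vT$ plays the role of the divergence between trajectory laws. It enters ordinary importance sampling exponentially and enters this bound polynomially.

**Remark 3.1** (Policy search). Suppose every target in a finite set $\Pi$ satisfies the assumptions with the same source. Choose $k$ and $n$ for accuracy $\epsilon$, and take for each target the median of the estimates from $O(\log(|\Pi|/\delta))$ independent batches. By the inequalities of Chebyshev and Hoeffding, all medians are $2\epsilon$-accurate with probability $1-\delta$. Their maximizer is then $4\epsilon$-optimal in $\Pi$, and no target has been run.

## 4. The Limits of Transfer

We now show that no estimator does substantially better. In the hard instances, states are fully observed and only the policies differ.

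**Theorem 4.1** (Lower bound). *For every $G'>G$ there exists $A$ such that, for all $\epsilon\le1/64$ and all even $k\ge2$ with*

$$k\le\max\left\{\frac{\log(1/\epsilon)-A}{G'},\ \frac\Sigma A\right\},$$

*we have $n^*(T,\sigma,\epsilon)\ge\big(T/(Ak)\big)^k$.*

Together with Theorem 3.2, this gives our main result.

**Theorem 4.2** (Minimax sample size).

*(a) There exists $A$ such that, if $\epsilon\le1/64$ and $\Lambda=\Sigma+\log(1/\epsilon)$ lies in $[A,T/A]$, then*

$$A^{-1}\Lambda\log(T/\Lambda)\le\log n^*(T,\sigma,\epsilon)\le A\,\Lambda\log(T/\Lambda).$$

*(b) Hold $\Sigma\ge0$ fixed. As $T\to\infty$, the lower and upper limits of $\log n^*(T,\Sigma/T,\epsilon)/\log T$ are both*

$$(1+o(1))\,\frac{\log(1/\epsilon)}{\sum_{j=1}^m\log\coth(L|z_j|)},$$

*where $o(1)\to0$ as $\epsilon\to0$.*

At a fixed small accuracy, transfer is thus exponentially hard in the horizon only when the irreversibility is proportional to the horizon. The polynomial rate cannot be reached with non-negative weights.

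**Proposition 4.1** (Signs are necessary). *There exists $A$ with the following property. Consider a weighted sum of the observed rewards, with non-negative weights computed from the states, actions, and ratios (1). If its root mean square error is at most $1/A$ on all instances with $\sigma=0$, then $n\ge e^{T/A}/A$.*

This covers MIS with any non-negative heuristic, along with its per-decision, truncated, and self-normalized variants.

**Remark 4.1** (Unknown models). With enough sources, the likelihood ratios become unnecessary. Suppose $|\zeta_j|\le r<1$ for all $j$, and take $R\in(2r/(1+r^2),1)$ in identity (6) of the appendix. On $|\zeta|=R$, each factor of $B(0)/B(\zeta)$ has modulus at most $\beta=r(1-Rr)/(R-r)<1$. The bias is then at most $Ae^{A\Sigma}\beta^{mk}$, with $A$ depending only on $r,R,L,C$. So $m=O(1+\Lambda)$ sources allow $k=1$. In that case the weights are constants determined by $L$ and the $z_j$, and the variance bound does not involve $T$.

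**Discussion** Our results concern time-homogeneous tasks with bounded weights, so they do not cover shifts of untruncated Gaussian noise. Irreversibility is measured at the worst state. The exponent can also be large: for one source and large $L$, it is about $\frac12e^{2L}\log(1/\epsilon)$. By Theorem 4.2(b), this last cost cannot be avoided.

## 5. Related Works

The closest setting is that of Tirinzoni et al. (2019). Their guarantees for known models compare transfer with a no-transfer baseline, and do not quantify how much a source can contribute over a long horizon.

In off-policy evaluation, polynomial dependence on the horizon is known for tabular problems (Xie et al., 2019) and under realizability conditions (Uehara et al., 2020; Tkachuk et al., 2025). Without a function class, Hu & Wager (2023) find the minimax rate under mixing and overlap, and the resulting sample size is exponential in the mixing time. Jia et al. (2024) prove exponential lower bounds for trajectory data under concentrability. Our upper bounds involve no mixing time, state count, or function class. Hiding a small latent process among many states, as we do in the lower bound, is a standard device (Foster et al., 2022; Jia et al., 2024).

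Taylor expansions of the return around the behavior policy were used by Tang et al. (2020) and Farias et al. (2022), with errors controlled through discounting or mixing. Cortez et al. (2022) extrapolate from several treatment probabilities when the response has low degree. Theorem 3.1 supplies a domain of analyticity without such hypotheses.

Several tools come from other fields. Analytic dependence through sectorial forms is classical (Kato, 1966), as is deriving power bounds from resolvent bounds (Nagy & Zemánek, 1999). Reversible kernels are known to form an exponential family (Wolfer & Watanabe, 2021). Blaschke products are the standard extremal functions in optimal recovery (Micchelli & Rivlin, 1977), and complex analysis has given minimax rates in population recovery (Polyanskiy et al., 2017). In physics, Ptaszyński et al. (2024) bound the first-order response of currents to kinetic perturbations using entropy production. Theorem 3.1 is in a similar spirit but controls all orders.

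## 6. Conclusion

We determined how many source trajectories are needed for transfer when stationary weights are bounded. The exponential part of the cost comes from irreversibility. For reversible tasks, signed weights achieve a sample size polynomial in the horizon, with an asymptotically optimal exponent to which all sources contribute.

A natural next question concerns families with several parameters. The sum $G$ is, up to sign, the Green function of $\Omega$ with poles at the sources, evaluated at the target. We do not know whether its pluricomplex analogue gives the exponent in general.

## A. Proofs

### A.1. Proof of Theorem 3.1

By Assumption 1, $\mathrm d\nu_1/\mathrm d\nu_0\propto e^\ell$ for a function with $|\ell|\le L$ everywhere. Since $\log\rho-\ell$ depends only on $s$,

$$\frac{\mathrm dQ_z}{\mathrm dQ_0}=\frac{e^{z\ell}}{Z_z(s)},\qquad Z_z(s)=\int e^{z\ell}\,\mathrm dQ_0(\cdot|s).$$

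There are constants $M$ and $\vartheta<\pi/4$ such that, for $z\in\mathcal K$, the number $e^{z\ell}$ has modulus in $[1/M,M]$ and argument in $[-\vartheta,\vartheta]$. Hence $M^{-1}\cos\vartheta\le|Z_z|\le M$. The ratios are therefore holomorphic and locally bounded in $z$, so $J$ is holomorphic.

We also get $\|P_z\|\le M^2/\cos\vartheta$, because $P_0$ is a positive contraction. This proves the operator bound when $\sigma$ exceeds any given positive constant, so we may assume that $\sigma$ is small.

*Step 1: symmetric and antisymmetric parts.* Let $c_z=e^{z\ell}(1+\alpha_0)$, so that $e^{z\ell}\nu_0=c_zS_0$. Put $c_z^\pm(x)=\frac12(c_z(x)\pm c_z(x^\dagger))$ and $\ell^\dagger(x)=\ell(x^\dagger)$. Then $c_z^+$ is a convex combination of $e^{z\ell}$ and $e^{z\ell^\dagger}$, while

$$2c_z^-=e^{z\ell}-e^{z\ell^\dagger}+\alpha_0\big(e^{z\ell}+e^{z\ell^\dagger}\big). \tag{3}$$

Since $\nu_1\propto c_1S_0$, we have $S_1\propto c_1^+S_0$ and $c_1^-=\alpha_1c_1^+$. At $z=1$, equation (3) gives $|e^\ell-e^{\ell^\dagger}|\le2e^L(|\alpha_0|+|\alpha_1|)$. Moreover, $|e^{z\ell}-e^{z\ell^\dagger}|\le A|e^\ell-e^{\ell^\dagger}|$ on $\mathcal K$. Using (3) again, $|c_z^-|\le A(|\alpha_0|+|\alpha_1|)$.

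As $c_1^+\in[e^{-L},e^L]$, we have $\mathbb E_{S_0}[\alpha_1^2|s]\le e^{2L}\sigma$. Thus, for a constant $H$,

$$\mathbb E_{S_0}\big[|c_z^-|^2\,\big|\,s\big]\le H^2\sigma. \tag{4}$$

By symmetry, the same bound holds given $s'$.

*Step 2: the resolvent.* For $f\in L^2(\mu_0)$, let $f_\pm=\frac12(f(s)\pm f(s'))\in L^2(S_0)$. Then $|f_+|^2+|f_-|^2=\frac12(|f(s)|^2+|f(s')|^2)$. Consequently $\|f_+\|^2+\|f_-\|^2=\|f\|^2$, and (4) gives $\|c_z^-f_\pm\|\le H\sqrt\sigma\|f\|$.

Under reversal, $f_+$ is even and $f_-$ is odd. For $\lambda\in\mathbb C$, it follows that

$$\int\overline f\,Z_z\,(\lambda-P_z)f\,\mathrm d\mu_0=\int c_z\,\overline{(f_++f_-)}\,\big((\lambda-1)f_++(\lambda+1)f_-\big)\,\mathrm dS_0=I_++I_-,$$

where

$$I_+=\int c_z^+\big((\lambda-1)|f_+|^2+(\lambda+1)|f_-|^2\big)\mathrm dS_0,$$

$$I_-=\int c_z^-\big((\lambda-1)\overline{f_-}f_++(\lambda+1)\overline{f_+}f_-\big)\mathrm dS_0 .$$

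Choose $b>0$ so small that $\psi=\pi/2+\arctan b$ satisfies $\psi/2+\vartheta<\pi/2$. Define the convex lens

$$\mathcal L=\{\lambda:\ |\lambda|^2+2b|\operatorname{Im}\lambda|\le1\},$$

and let $\lambda\notin\mathcal L$. Since $(\lambda-1)(\overline\lambda+1)=|\lambda|^2-1+2i\operatorname{Im}\lambda$, the angle between $\lambda-1$ and $\lambda+1$ is at most $\psi$.

Let $d$ and $D$ be the smaller and the larger of $|\lambda-1|$ and $|\lambda+1|$. Let $f_*$ be the one of $f_\pm$ whose coefficient in $I_+$ has modulus $D$. Put $\kappa=M^{-1}\cos(\psi/2+\vartheta)>0$. Projecting $I_+$ onto the bisector of $\lambda-1$ and $\lambda+1$ gives

$$|I_+|\ge\kappa\big(|\lambda-1|\,\|f_+\|^2+|\lambda+1|\,\|f_-\|^2\big)\ge\frac\kappa2\big(d\|f\|^2+D\|f_*\|^2\big).$$

On the other hand, by the Cauchy-Schwarz inequality,

$$|I_-|\le2DH\sqrt\sigma\,\|f\|\,\|f_*\|\le\frac\kappa2D\|f_*\|^2+\frac{2H^2\sigma D}\kappa\|f\|^2 .$$

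Let $A_1=32H^2/\kappa^2$ and assume $A_1\sigma\le2$. If $d\ge A_1\sigma$, then $D\le d+2$ shows that the last term is at most $\frac\kappa4d\|f\|^2$. Hence $|I_++I_-|\ge\frac\kappa4d\|f\|^2$.

By the Lax-Milgram lemma, a bounded operator $X$ with $|\langle f,Xf\rangle|\ge a\|f\|^2$ for all $f$ has an inverse of norm at most $1/a$. Applying this to $X=Z_z(\lambda-P_z)$ yields

$$\|(\lambda-P_z)^{-1}\|\le\frac{4M}{\kappa d}\qquad\text{whenever }\lambda\notin\mathcal L\text{ and }d\ge A_1\sigma. \tag{5}$$

*Step 3: the powers.* The lens contains $\pm1$ and a disc of some radius $r_0>0$ around $0$. For $t\ge1$, put $\tau=1/t+A_1\sigma/r_0$. By convexity, $(1+\tau)\mathcal L=\mathcal L+\tau\mathcal L$. So every $\lambda$ on or outside the boundary $\Gamma$ of this set has distance at least $r_0\tau$ from $\mathcal L$, and (5) applies to it. In particular, $\Gamma$ encloses the spectrum, and

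$$P_z^t=\frac1{2\pi i}\oint_\Gamma\lambda^t(\lambda-P_z)^{-1}\mathrm d\lambda .$$

On $\partial\mathcal L$ we have $|\lambda|^t\le e^{-bt|\operatorname{Im}\lambda|}$. The two arcs of $\partial\mathcal L$ meet the real axis only at $\pm1$, and do so transversally. Hence $\oint_{\partial\mathcal L}|\lambda|^t|\mathrm d\lambda|\le A/t$, and

$$\|P_z^t\|\le\frac{A(1+\tau)^{t+1}}{t\tau}\le Ae^{A\sigma t}.$$

Finally, $J(z)=\sum_t\int P_z^th_{t,z}\,\mathrm d\mu_{\rm in}$, where $h_{t,z}(s)=\int\mathbb E[r_t|x]\,Q_z(\mathrm dx|s)$ satisfies $|h_{t,z}|\le A\bar r_t$. The Cauchy-Schwarz inequality and $d_2(\mu_{\rm in}\|\mu_0)\le C$ give the bound on $J$. ∎

### A.2. Proof of Theorem 3.2

*Bias.* Under source $j$, we have $\mathbb E[\sum_tW_{j,t}(z)r_t]=J(z)$ for all $z\in\Omega$. Write the residue in (2) as an integral over a small circle and exchange it with the expectation. For $\max_j|\zeta_j|<R<1$, the residue theorem then gives

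$$J(0)-\mathbb E[\widehat J]=\frac1{2\pi i}\oint_{|\zeta|=R}\frac{J(z(\zeta))}\zeta\left(\frac{B(0)}{B(\zeta)}\right)^k\mathrm d\zeta . \tag{6}$$

Since $|B|=1$ on the unit circle, we can fix $R$ so that $|B(0)/B(\zeta)|\le e^{-G'}$ on $|\zeta|=R$. This circle corresponds to a compact subset of $\Omega$, where Theorem 3.1 bounds $J$. The bias bound follows.

*Variance.* For $h$ in a small fixed disc around $0$,

$$\frac{\mathrm dQ_{z_j+h}}{\mathrm dQ_{z_j}}=\frac{e^{h\ell}}{\mathbb E_{Q_{z_j}}[e^{h\ell}|s]} .$$

This ratio has conditional mean one. Its denominator is bounded away from zero, and its numerator is $A|h|$-Lipschitz in $\ell$. Its squared modulus therefore has conditional mean at most $1+Av|h|^2$. Iterating over time,

$$\mathbb E|W_{j,t}(z_j+h)|^2\le e^{AvT|h|^2}.$$

Compute (2) on the circle $|\zeta-\zeta_j|=\eta$, where $\eta=\eta_0(1+vT/k)^{-1/2}$ and $\eta_0$ is a small constant. On this circle, $\mathbb E|W_{j,t}|^2\le e^{Ak}$ and the deterministic factor has modulus at most $(A/\eta)^k$. Minkowski's inequality gives

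$$\mathbb E[w_{j,t}^2]\le A^k\eta^{-2(k-1)}.$$

Since $\sum_t\bar r_t\le1$, the same bound holds for the second moment of $\sum_tw_{j,t}r_t$. Independence of the episodes completes the proof. ∎

### A.3. Proof of Theorem 4.1

*The instances.* There are two actions, $0$ and $1$, with $a^\dagger=a$. For a constant $p\in(0,1)$, task $z$ plays action $1$ with the state-independent probability

$$q(z)=\frac{pe^{2Lz}}{1-p+pe^{2Lz}}.$$

These policies form the path (1). Write $q_0=q(0)$ and $q_j=q(z_j)$. Let $\hat q$ be the fraction of ones in an episode, and let $\mathbb E_j$ denote expectation when $T\hat q$ is binomial with parameters $T$ and $q_j$.

All tasks have the same dynamics. A state has three coordinates:

- The *world* $(\theta,\delta,\phi)$, with $\delta^2\le\sigma$, is drawn once from a finitely supported law and never changes.
- The *phase* $\chi$ lies on a regular grid of $N_1\ge3$ points in $\mathbb R/2\pi\mathbb Z$ containing $0$. Its initial density with respect to the uniform law is $1+\frac12\cos\chi$. Action $0$ leaves it fixed. Action $1$ adds $\theta(\delta+\xi)$ rounded to the grid, where $\xi$ is a fresh standard Gaussian.
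- The *label* is drawn afresh at every time, uniformly from $N_2$ values.

The only reward comes at the last step. It equals $\pm1$, with mean $\cos(\chi_T+\phi)$.

The law of the world, together with a uniform phase and label, is stationary for all tasks. Assumption 1 holds, with $d_2=9/8$.

For Assumption 2, note that reversal reflects the phase increment. Two laws $(1\pm\alpha)S$ have Kullback-Leibler divergences in the two directions summing to $\int4\alpha\operatorname{artanh}\alpha\,\mathrm dS\ge4\int\alpha^2\mathrm dS$. By data processing, each divergence between the increment and its reflection is at most $D_{\rm KL}(\mathcal N(\delta,1)\|\mathcal N(-\delta,1))=2\delta^2$. So Assumption 2 holds.

Let $\mathcal V$ be the closed convex hull of the functions

$$q\mapsto\operatorname{Re}\exp\big(i\phi+Tq(i\theta\delta-\theta^2/2)\big),\qquad\theta,\phi\in\mathbb R,\quad\delta^2\le\sigma,$$

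on the finite set $\{0,1/T,\dots,1\}$. This hull is symmetric, its members are bounded by one, and it contains $e^{-\tau q}$ for all $\tau\ge0$.

We have $\mathbb E[e^{i\chi_0}]=1/4$. Hence, for any $F\in\mathcal V$, we can choose the world law and $N_1$ so that the mean reward given the actions is arbitrarily close to $F(\hat q)/4$.

Finally, rename the states by a uniformly random permutation. An estimator that is accurate on each instance is accurate on average over this choice. As $N_2\to\infty$, all labels in the data are distinct with probability tending to one. Given this event, the observed names are uniformly random distinct names, independent of actions and rewards. The law of the actions and rewards is unaffected by the conditioning.

**Lemma A.1.** *Let $F\in\mathcal V$ satisfy $\mathbb E_0F\ge16\epsilon$ and $|F(q)|\le(a|q-q_j|)^k$ for all $q$ and all $j\ge1$. Then $n^*\ge\frac1m\big(T/(a^2k)\big)^k$.*

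*Proof.* Consider the instances approximating $F$ and $-F$. Their target returns can be taken to be at least $3\epsilon$ and at most $-3\epsilon$. By Chebyshev's inequality, the sign of an $\epsilon$-accurate estimator identifies the instance with error probability at most $1/9$. The two laws of the data are thus at total variation distance at least $7/9$.

The divergence between two signs with means $\pm F/4$ is at most their chi-square divergence, which is at most $\frac4{15}F^2$. By Pinsker's inequality, the total variation distance is at most $(\frac2{15}n\sum_j\mathbb E_jF^2)^{1/2}$, up to arbitrarily small errors. Hence $n\sum_j\mathbb E_jF^2\ge1$.

Integrating Hoeffding's tail bound gives $\mathbb E_j|\hat q-q_j|^{2k}\le2\,k!/(2T)^k\le(k/T)^k$, and the claim follows. ∎

We may assume that $T$ exceeds a large constant, since otherwise the theorem is trivial for large $A$. It remains to construct $F$ for each of the two terms in the maximum.

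*The accuracy term.* Let

$$\mathcal B(q)=\prod_{j=1}^m\frac{q-q_j}{q+q_j}.$$

As $p\to0$, we have $|\mathcal B(q_0)|\to\prod_j\tanh(L|z_j|)=e^{-G}$. Fix $G''\in(G,G')$, and then fix $p$ so that $|\mathcal B|\ge e^{-G''}$ in a neighborhood of $q_0$.

The real rational function $U(q)=\mathcal B(q)^k/(1+q)$ vanishes at infinity and has only negative poles. It is therefore a Laplace transform $\int_0^\infty e^{-\tau q}h(\tau)\mathrm d\tau$ of a real function $h$. On the imaginary axis, $|\mathcal B|=1$ and $|\mathcal B'|\le A$. Plancherel's identity for $U$ and $U'$ gives $\int(1+\tau^2)h^2\,\mathrm d\tau\le Ak^2$. By the Cauchy-Schwarz inequality, $\int|h|\le A_2k$ for a constant $A_2\ge1$.

Thus $F=U/(A_2k)$ belongs to $\mathcal V$, using only worlds with $\delta=0$. It satisfies $|F(q)|\le(|q-q_j|/q_j)^k$, and it is non-negative because $k$ is even. Under the target, $\hat q$ falls in the chosen neighborhood with probability at least $1/2$. Therefore

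$$\mathbb E_0F\ge\frac{e^{-G''k}}{4A_2k}\ge\frac{e^{-G'k}}{A}.$$

After enlarging $A$, Lemma A.1 applies whenever $k\le(\log(1/\epsilon)-A)/G'$.

*The irreversibility term.* Average over the worlds $\theta=g/\sqrt T$, $\delta=\sqrt\sigma$, $\phi=-g\sqrt\Sigma\,q_0$, with $g$ standard Gaussian. This shows that $\mathcal V$ contains

$$F_1(q)=\mathbb E\,e^{ig\sqrt\Sigma(q-q_0)-g^2q/2}=\frac1{\sqrt{1+q}}\exp\left(-\frac{\Sigma(q-q_0)^2}{2(1+q)}\right).$$

By Jensen's inequality, $\mathbb E_0F_1\ge2^{-1/2}e^{-\sigma/8}\ge0.6$.

We now correct $F_1$ so that it vanishes at the sources. View it as a function of $y=e^{-q}$, and put $y_j=e^{-q_j}$. Since $q_j\ne q_0$, there are constants $r,c>0$ such that the closed discs of radius $r$ around the $y_j$ are disjoint, lie in the unit disc, and have $F_1$ holomorphic with $|F_1|\le e^{-c\Sigma}$ on them.

Let $\omega(y)=\prod_j(y-y_j)^k$. Integrating over the boundaries of the discs, define

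$$Y(y)=\frac1{2\pi i}\oint\frac{F_1(u)}{\omega(u)}\,\frac{\omega(u)-\omega(y)}{u-y}\,\mathrm du .$$

By Hermite's formula, $Y$ is the real polynomial of degree less than $mk$ for which $F_1-Y$ vanishes to order $k$ at every $y_j$.

On the contours, $|\omega(u)|\ge r^{mk}$. The second fraction is a polynomial in $y$ whose coefficients have absolute sum at most $mk\,2^{mk}$. So the coefficients of $Y$ have absolute sum at most $A^ke^{-c\Sigma}$. After enlarging $A$, this sum is at most $0.1$ whenever $2\le k\le\Sigma/A$.

All powers of $y$ lie in $\mathcal V$. Hence $F=(F_1-Y)/2$ belongs to $\mathcal V$, and $\mathbb E_0F\ge1/4\ge16\epsilon$. On each disc $|F|\le1$, so the Schwarz lemma gives $|F|\le(|y-y_j|/r)^k$ there. For $q\in[0,1]$ outside the disc, the same bound follows from $|F|\le1$. Since $|y-y_j|\le|q-q_j|$, Lemma A.1 applies. ∎

### A.4. Proof of Theorem 4.2

Fix $G'<G$ and let $A$ be the constant of Theorem 3.2. The choices

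$$k=\left\lceil\frac{A\Sigma+\log(2A/\epsilon)}{G'}\right\rceil,\qquad n=\left\lceil\frac{4A^k}{\epsilon^2}\Big(1+\frac{L^2T}k\Big)^{k-1}\right\rceil \tag{7}$$

make both the bias and the standard deviation at most $\epsilon/2$.

For (a), the order in (7) satisfies $k\asymp\Lambda$, which gives the upper bound. When $\Lambda$ is large enough, Theorem 4.1 admits an even $k$ with $c\Lambda\le k\le\Lambda$ for a constant $c>0$. Writing $A_0$ for the constant of that theorem, and taking $T/\Lambda\ge A_0^2$, we get

$$\log n^*\ge c\Lambda\log\frac T{A_0\Lambda}\ge\frac c2\,\Lambda\log\frac T\Lambda .$$

For (b), the order in (7) does not depend on $T$. The upper limit is therefore at most $\log(1/\epsilon)/G'+O(1)$ for every $G'<G$. By Theorem 4.1, the lower limit is at least $\log(1/\epsilon)/G'-O(1)$ for every $G'>G$. The $O(1)$ terms do not depend on $\epsilon$. Let $\epsilon\to0$ and then $G'\to G$. ∎

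### A.5. Proof of Proposition 4.1

We may again assume that $T$ is large. Take the function $F=U/(A_2k)$ of Appendix A.3 with $k=2$. There are constants $a\in(0,1)$ and $\eta>0$ such that $\mathbb E_0F\ge4a$, while $F\le a$ within distance $\eta$ of each $q_j$, $j\ge1$. We omit the approximation errors of that construction, which can be made arbitrarily small. The target return is then at least $a$.

Suppose the estimator has root mean square error at most $a/4$. Let $E$ be the event that the labels are distinct, every episode from source $j$ has $|\hat q-q_j|\le\eta$, and the weights of the terminal rewards sum to at most $2$.

Apply the accuracy guarantee to the same dynamics with terminal reward identically one. It shows that the weights sum to more than $2$ with probability at most $1/16$. By Hoeffding's inequality,

$$\mathbb P(E)\ge\tfrac{15}{16}-2mn\,e^{-2\eta^2T}.$$

Given $E$, the names, the actions, and the weights, each terminal reward has mean at most $a/4$. The weights are non-negative, so the estimate has conditional mean at most $a/2$. Its mean square error is then at least $\mathbb P(E)a^2/4$, which forces $\mathbb P(E)\le1/4$. Hence $n\ge e^{2\eta^2T}/(4m)$. ∎
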